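\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assump}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Hil}{\mathcal{H}_k}
\newcommand{\Ball}{\mathcal{B}_f}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gam}{\gamma^{ff'}_T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Regret Bound for\\
Optimistic Preferential Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
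\maketitle

\begin{abstract}
We revisit the cumulative regret bound of \citet{xu2024} for POP-BO, an
optimistic algorithm that maximizes a black-box function from pairwise
preferences. We prove the bound in about one page, with explicit constants, for
the same algorithm, confidence radius and assumptions. Probability enters once,
to bound the norm of the gradient of the log-likelihood at the true function.
The rest is deterministic and consists of a midpoint comparison and a Gram
determinant. The proof uses no covering argument, union bound, self-normalized
inequality or operator inverse. It also shows that the covering number can be
deleted from the radius, and that the algorithm then has sublinear regret for
every continuous kernel.
\end{abstract}

\section{Introduction}

Bayesian optimization (BO) searches for the maximum of an expensive function by
fitting a surrogate to past queries and letting its uncertainty guide the next
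one. When the function describes a person's taste, a numerical value is often
unavailable, and one can only ask which of two candidates is better. This is
the setting of \emph{preferential} BO \citep{gonzalez2017}.

\citet{xu2024} proposed the POP-BO algorithm for objectives in a reproducing
kernel Hilbert space (RKHS). It keeps all functions whose log-likelihood is
close to the maximum and acts optimistically among them. Their main result
(Thm.~5.2 there) is that, with probability at least $1-\delta$, the cumulative
regret satisfies
\begin{equation}\label{eq:target}
R_T=\Ord\Big(\sqrt{\beta_T\,\gam\,T}\Big),\qquad
\beta_T=\Ord\Big(\sqrt{T\log(T\N_{1/T}/\delta)}\Big),
\end{equation}
where $\gam$ is a maximum information gain and $\N_{1/T}$ is a covering number.
Their proof has four stages. A concentration and covering argument places the
true function in the confidence set. A second such argument bounds the error on
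past comparisons. An operator calculation carries that bound over to a new
comparison. Finally, a lemma of \citet{chowdhury2017} sums the resulting widths.

We know of no other proof of \eqref{eq:target}, although neighboring algorithms
have since been analyzed. We review those analyses and the sources of the ideas
used here, and then state our contributions.

\medskip\noindent\textbf{Kernelized Dueling Bandits.}
\citet{pasztor2024} obtain regret of order $\gamma_T\sqrt T$ with a different
selection rule. Their confidence sets are ellipsoids in gradient space, and rest
on self-normalized concentration in Hilbert space
\citep{abbasi2013,whitehouse2023}. That tool is proved by the method of mixtures
and a passage to infinite dimension. It also underlies the bounds of
\citet{oliveira2026} for strongly convex losses. \citet{kayal2025} improve the
rate with an elimination algorithm, and \citet{benyahmed2026} treat general
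function classes through covering numbers and a refined eluder dimension.

\medskip\noindent\textbf{Likelihood-based Confidence Sets.}
Such sets are studied by \citet{liu2023omle}, \citet{emmenegger2023} and
\citet{lee2024}. Controlling a constrained likelihood maximizer through the
gradient at the truth is standard; see \citet{zhu2023} for preference data.
Dimension-free tail bounds for Hilbert-space martingales are also classical
\citep{pinelis1994}. We prove the one we need by expanding a squared norm step
by step, as \citet{dani2008} do, inside an exponential with time-varying
weights, as in \citet{liu2023sgd}. The midpoint comparison is the usual uniform
convexity argument, applied to excess risk by \citet{bartlett2006}.

\medskip\noindent\textbf{Determinant Potentials.}
Our last step is a form of the elliptical potential argument
\citep{dani2008,srinivas2012}. It passes from small past errors to small
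cumulative error, as in \citet{russo2013} and \citet{huang2021}. We carry it out
by giving each sample an extra coordinate of its own, a device familiar from
\citet{freund1999}.

\medskip\noindent\textbf{Our contributions.}
The ingredients are classical. What we add is a way to combine them that makes
most of the earlier machinery unnecessary.
\begin{itemize}
\item \textbf{One probabilistic step.} By concavity, the norm of a single random
vector controls the likelihood of all candidate functions at once. Hoeffding's
lemma and Ville's inequality bound this norm (Thm.~\ref{thm:cover}).
\item \textbf{A deterministic error bound.} The second concentration argument
can be dropped. Any two members of the confidence set nearly agree on past
comparisons, since otherwise their midpoint would beat the maximum likelihood
(Lem.~\ref{lem:diam}).
\item \textbf{A direct regret bound.} One use of Bessel's inequality bounds each
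instantaneous regret by a factor of the determinant that defines $\gam$. This
replaces the last two stages (Thm.~\ref{thm:regret}).
\item \textbf{Smaller radii.} The deterministic part accepts any valid radius.
This yields sublinear regret for every continuous kernel, and regret $\sqrt T$
up to logarithms for the linear and squared exponential kernels
(Thm.~\ref{thm:radii}).
\end{itemize}
The complete proof of \eqref{eq:target} is in
Appendices~\ref{app:cover}--\ref{app:regret}. It relies on the textbook facts
listed in Appendix~\ref{app:pre} and on no result from the bandit literature.

\section{Problem Statement}

The goal is to maximize an unknown function $f$ over $\X\subset\mathbb{R}^d$. At
step $t$ the algorithm selects a duel $\omega_t=(x_t,x_t')$ and observes
$\one_t\in\{0,1\}$, which equals $1$ when $x_t$ wins. Let $\F_{t-1}$ be generated
by everything that precedes this observation, including $\omega_t$. We work
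throughout under the assumptions of \citet{xu2024}.

\begin{assump}
The set $\X$ is nonempty and compact. The kernel $k$ is symmetric, positive
semidefinite, continuous, and at most $1$ on $\X\times\X$.
\end{assump}

\begin{assump}
For some $B>0$, the function $f$ lies in the ball
$\Ball=\{g\in\Hil:\|g\|\le B\}$ of the RKHS of $k$.
\end{assump}

\begin{assump}
Given $\F_{t-1}$, the outcome $\one_t$ is Bernoulli with mean
$p_t=\sigma(f(x_t)-f(x_t'))$, where $\sigma(u)=1/(1+e^{-u})$.
\end{assump}

Put $\phi_t=k(x_t,\cdot)-k(x_t',\cdot)$. By the reproducing property, every
$g\in\Ball$ is bounded by $B$ on $\X$, and
\[
\|\phi_t\|\le2,\qquad \ip{g}{\phi_t}=g(x_t)-g(x_t')\quad\text{for all }g\in\Hil .
\]

\section{High Confidence Set}

\textbf{Notations.} We fix $\delta\in(0,1)$ and write $[T]=\{1,\dots,T\}$. The
covering number of $\Ball$ at radius $\epsilon$ in $(C(\X),\|\cdot\|_\infty)$ is
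$\N_\epsilon$. Asymptotic notation refers to $T\ge2$ and hides constants that
depend only on $B$ and on the parameter $\lambda$ of \eqref{eq:gamma}.

\subsection{Likelihood-based Confidence Set}

The log-likelihood of $g$ after $t$ duels is the concave function
\begin{equation}\label{eq:ll}
\ell_t(g)=\sum_{\tau=1}^t L_\tau\big(g(x_\tau)-g(x_\tau')\big),\qquad
L_\tau(u)=\one_\tau u-\log(1+e^u).
\end{equation}
Given radii $0\le b_1\le b_2\le\cdots$, the confidence sets are $\Ball^1=\Ball$
and
\[
\Ball^{t+1}=\Big\{g\in\Ball:\ \ell_t(g)\ge\sup_{\Ball}\ell_t-b_t\Big\}.
\]
\citet{xu2024} take $b_t=\beta_1(1/T,\delta,t)$, where
\begin{equation}\label{eq:beta1}
\beta_1(\epsilon,\delta,t)=\sqrt{32tB^2\log\frac{\pi^2t^2\N_\epsilon}{6\delta}}
+C_L\epsilon t,\qquad C_L=1+2\sigma(2B).
\end{equation}
We call this the \emph{original radius}. Neither $\N_\epsilon$ nor the term
$C_L\epsilon t$ is needed for the sets to contain $f$.

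\begin{theorem}[\textbf{Covering-free Confidence Set}]\label{thm:cover}
With probability at least $1-\delta$, for all $t\ge1$,
\[
\sup_{\Ball}\ell_t-\ell_t(f)\ \le\ \alpha_t:=
\sqrt{32tB^2\log\frac{\pi^2t^2}{6\delta}} .
\]
\end{theorem}

Intuitively, $\ell_t$ lies below its tangent plane at $f$. The slope of that
plane is a martingale with bounded steps, so its norm is about $\sqrt t$ in any
dimension.

\subsection{Error over Past Duels}

Let $\kappa=2+e^{2B}+e^{-2B}$, the maximum of $1/\sigma'$ on $[-2B,2B]$.

\begin{lemma}[\textbf{Deterministic Diameter Bound}]\label{lem:diam}
For any data and any $g,g'\in\Ball^{t+1}$,
\[
\sum_{\tau=1}^t\ip{g-g'}{\phi_\tau}^2\le 8\kappa b_t .
\]
\end{lemma}

The cost of passing from past duels to new ones is measured with the additive
kernel $k^{ff'}((x,x'),(y,y'))=k(x,y)+k(x',y')$. For $\lambda>0$, its maximum
information gain is
\begin{equation}\label{eq:gamma}
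\gam=\gam(\lambda)=\max_{\omega_1,\dots,\omega_T\in\X\times\X}
\frac12\log\det(I+\lambda^{-1}K_T),\qquad
K_T=\big(k^{ff'}(\omega_i,\omega_j)\big)_{i,j\in[T]}.
\end{equation}
As usual, the duels in this maximum may repeat, just as the queried duels may.

\section{Algorithm}

POP-BO \citep[Alg.~1]{xu2024} starts from any $x_0\in\X$ and repeats the
following for $t=1,2,\dots$
\begin{enumerate}
\item Take $x_t'=x_{t-1}$.
\item Choose a maximizer $(x_t,\tilde f_t)$ of $g(x)-g(x_t')$ over
$(x,g)\in\X\times\Ball^t$.
\item Observe $\one_t$ and form $\Ball^{t+1}$.
\end{enumerate}
Ties may be broken by any measurable, possibly randomized, rule.

\section{Theoretical Analysis}

Let $x^\star$ maximize $f$ on $\X$. The instantaneous regret is
$r_t=f(x^\star)-f(x_t)\in[0,2B]$, and the cumulative regret is
$R_T=\sum_{t=1}^Tr_t$. The reference points $x_t'$ incur at most $R_T+2B$, so a
bound on $R_T$ covers both sides of every duel.

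\subsection{Regret Bound and Convergence Rate}

\begin{theorem}[\textbf{Cumulative Regret Bound}]\label{thm:regret}
On every run of POP-BO in which $f\in\Ball^t$ for all $t\in[T]$, and for every
$\lambda>0$,
\begin{equation}\label{eq:main}
R_T\le4\sqrt{\big(\kappa b_T+(1+\lambda)B^2\big)\,\gam(\lambda)\,T}.
\end{equation}
If $b_t\ge\alpha_t$ for all $t$, then with probability at least $1-\delta$ this
bound holds for all $T$ and $\lambda$ simultaneously. In particular, POP-BO with
the original radius satisfies \eqref{eq:target}, with
$\beta_T=\beta_1(1/T,\delta,T)$, with probability at least $1-\delta$.
\end{theorem}

\begin{remark}[\textbf{Relation to the Original Statement}]
The quantity $\beta_T$ of \citet{xu2024} is a constant multiple of
$2\beta_1+\beta_2$, where $\beta_2$ comes from their second concentration
argument and satisfies $0\le\beta_2=\Ord(\beta_1)$. It therefore has the same
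order as ours, and Thm.~\ref{thm:regret} contains their Thm.~5.2. Their
kernel-specific rates are substitutions into that theorem and carry over
unchanged.
\end{remark}

The guarantee for the reported solution \citep[Thm.~5.4]{xu2024} follows from
the same proof. With $\mathbf{k}_t=(k^{ff'}(\omega_\tau,\omega_t))_{\tau<t}$,
define $s_t\ge0$ by
\[
s_t^2=k^{ff'}(\omega_t,\omega_t)
-\mathbf{k}_t^\top(K_{t-1}+\lambda I)^{-1}\mathbf{k}_t .
\]
Their rule reports $x_{t^\star}$, where $t^\star$ minimizes $c_ts_t$ over $[T]$
for certain weights $c_t=\Theta(\sqrt{1+b_t})$.

\begin{corollary}[\textbf{Convergence Guarantee}]\label{cor:report}
For any such weights, on every run in which $f\in\Ball^t$ for all $t\in[T]$,
\[
f(x^\star)-f(x_{t^\star})=\Ord\Big(\sqrt{(1+b_T)\gam/T}\Big).
\]
\end{corollary}

\subsection{Bounds for Smaller Radii}

The next result changes the radius of POP-BO and nothing else. It is not needed
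for \eqref{eq:target}.

\begin{theorem}[\textbf{Radius-Specific Regret Bounds}]\label{thm:radii}
Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item If $b_t=\alpha_t$, then
$R_T=\Ord\big(T^{3/4}(\log(T/\delta))^{1/4}(\gam)^{1/2}\big)$ for all $T$.
Moreover, $R_T/T\to0$ as $T\to\infty$.
\item If $T$ is fixed and $b_t=2+\log(\N_{1/T}/\delta)$, then
$R_T=\Ord\Big(\sqrt{\big(2+\log(\N_{1/T}/\delta)\big)\gam T}\Big)$.
\end{enumerate}
\end{theorem}

\begin{remark}[\textbf{Specific Kernels}]
The first radius does not depend on the horizon. It gives sublinear regret for
Mat\'ern kernels of every smoothness $\nu>0$, whereas the Mat\'ern bound of
\citet{xu2024} asks for $\nu$ of order $d^2$. For the linear and squared
exponential kernels, $\gam$ and $\log\N_{1/T}$ are polylogarithmic in $T$
\citep[see][proof of Thm.~5.5]{xu2024}. The second radius then lowers the power
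of $T$ from $3/4$ to $1/2$, which is the power that \citet{pasztor2024} attain
with their algorithm.
\end{remark}

\section{Conclusion and Future Work}

The regret bound of POP-BO follows from a tangent plane, a midpoint and a Gram
determinant, and only the first of these involves probability. Like the original
bound, ours has a constant that is exponential in $B$. \citet{kayal2025} and
\citet{benyahmed2026} remove this dependence from the leading term for other
algorithms. We have not addressed whether an equally short argument does so for
POP-BO.

\appendix

\section{Preliminaries}\label{app:pre}

We use four textbook facts.
\begin{itemize}
\item \emph{Hoeffding's lemma} \citep{hoeffding1963}. If $Z$ takes values in an
interval of length $\Delta$, then $\log\E e^{aZ}\le a\E Z+a^2\Delta^2/8$ for all
real $a$.
\item \emph{Ville's inequality} \citep{ville1939}. With probability at least
$1-\delta$, a nonnegative supermartingale that starts at $1$ never exceeds
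$1/\delta$.
\item \emph{Gram determinants.} In an inner product space, let $z_t$ be the
component of $v_t$ orthogonal to $v_1,\dots,v_{t-1}$. Then
$\det(\ip{v_i}{v_j})_{i,j\in[T]}=\prod_{t=1}^T\|z_t\|^2$.
\item \emph{Bessel's inequality.} If $u$ and $w$ are orthogonal and have norm at
most $1$, then $\|z\|^2\ge\ip zu^2+\ip zw^2$ for all $z$.
\end{itemize}

\section{Proof of Thm.~\ref{thm:cover}}\label{app:cover}

Let $S_t=\nabla\ell_t(f)=\sum_{\tau\le t}(\one_\tau-p_\tau)\phi_\tau$, with
$S_0=0$. By concavity, every $g\in\Ball$ satisfies
\begin{equation}\label{eq:tangent}
\ell_t(g)-\ell_t(f)\le\ip{S_t}{g-f}\le2B\|S_t\|.
\end{equation}
Given $\F_{t-1}$, the variable $\|S_t\|^2$ has mean
$\|S_{t-1}\|^2+p_t(1-p_t)\|\phi_t\|^2\le\|S_{t-1}\|^2+1$. Its two possible values
differ by
\[
\Delta=\big|2\ip{S_{t-1}}{\phi_t}+(1-2p_t)\|\phi_t\|^2\big|\le4\|S_{t-1}\|+4,
\]
so $\Delta^2/8\le4(\|S_{t-1}\|^2+1)$. Apply Hoeffding's lemma with
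$a=\frac1{4(t+1)}$. Since $a+4a^2=\frac{t+2}{4(t+1)^2}\le\frac1{4t}$, it gives
\[
\E\Big[\exp\frac{\|S_t\|^2}{4(t+1)}\,\Big|\,\F_{t-1}\Big]
\le\exp\frac{\|S_{t-1}\|^2+1}{4t}.
\]
Thus $\exp\big(\frac{\|S_t\|^2}{4(t+1)}-\sum_{\tau\le t}\frac1{4\tau}\big)$ is a
supermartingale that starts at $1$. By Ville's inequality, with probability at
least $1-\delta$, for all $t\ge1$,
\[
\|S_t\|^2\le4(t+1)\Big(\log\frac1\delta+\frac{1+\log t}{4}\Big)
\le8t\log\frac{\pi^2t^2}{6\delta},
\]
where the last step uses $\frac14\le\log\frac{\pi^2}6$. Substituting this into
\eqref{eq:tangent} proves the theorem. \qed

\section{Proof of Lem.~\ref{lem:diam}}\label{app:diam}

On $[-2B,2B]$ we have $L_\tau''=-\sigma'\le-1/\kappa$. For $u,u'$ in this
interval, $L_\tau(\frac{u+u'}2)$ therefore exceeds the average of $L_\tau(u)$ and
$L_\tau(u')$ by at least $(u-u')^2/(8\kappa)$. Summing over $\tau$ and using
$\frac{g+g'}2\in\Ball$, we get
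\[
\frac1{8\kappa}\sum_{\tau=1}^t\ip{g-g'}{\phi_\tau}^2
\le\ell_t\Big(\frac{g+g'}2\Big)-\frac{\ell_t(g)+\ell_t(g')}2
\le\sup_{\Ball}\ell_t-\Big(\sup_{\Ball}\ell_t-b_t\Big)=b_t,
\]
as claimed. \qed

\section{Proof of Thm.~\ref{thm:regret}}\label{app:regret}

Let $e_1,\dots,e_T$ be the standard basis of $\mathbb{R}^T$. In
$\Hil\oplus\Hil\oplus\mathbb{R}^T$, the vectors
\[
v_t=\big(\lambda^{-1/2}k(x_t,\cdot),\ \lambda^{-1/2}k(x_t',\cdot),\ e_t\big),
\qquad t\in[T],
\]
have Gram matrix $I+\lambda^{-1}K_T$. If $z_t$ is the component of $v_t$
orthogonal to $v_1,\dots,v_{t-1}$, then
\begin{equation}\label{eq:volume}
\sum_{t=1}^T\log\|z_t\|^2=\log\det(I+\lambda^{-1}K_T)\le2\gam .
\end{equation}

Fix $t\in[T]$ and put $h=\tilde f_t-f$. The pair $(x^\star,f)$ is feasible in
step~2 of the algorithm, so $f(x^\star)-f(x_t')\le\ip{\tilde f_t}{\phi_t}$.
Subtracting $\ip f{\phi_t}$ gives $0\le r_t\le\ip h{\phi_t}$. Now consider
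\[
u=(0,0,e_t),\qquad
w=\Big(\sqrt\lambda\,h,\ -\sqrt\lambda\,h,\
-\sum_{\tau<t}\ip h{\phi_\tau}e_\tau\Big).
\]
These vectors are orthogonal to each other and to $v_1,\dots,v_{t-1}$. Hence
$\ip{z_t}u=\ip{v_t}u=1$ and $\ip{z_t}w=\ip{v_t}w=\ip h{\phi_t}$. Since
$\tilde f_t,f\in\Ball^t$, Lem.~\ref{lem:diam} and the monotonicity of the radii
give
\[
\|w\|^2=2\lambda\|h\|^2+\sum_{\tau<t}\ip h{\phi_\tau}^2
\le\rho_t:=8\lambda B^2+8\kappa b_t .
\]
Bessel's inequality for $u$ and $w/\sqrt{\rho_t}$ now yields
\begin{equation}\label{eq:height}
\|z_t\|^2\ge1+r_t^2/\rho_t .
\end{equation}
Since $\log(1+y)\ge y/(1+y)$ and $r_t\le2B$, it follows that
$r_t^2\le(\rho_T+4B^2)\log\|z_t\|^2$. By Cauchy--Schwarz and \eqref{eq:volume},
\[
R_T^2\le T\sum_{t=1}^Tr_t^2\le2(\rho_T+4B^2)\gam T
\le16\big(\kappa b_T+(1+\lambda)B^2\big)\gam T,
\]
which is \eqref{eq:main}.

If $b_t\ge\alpha_t$ for all $t$, then $f$ lies in every $\Ball^t$ on the event of
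Thm.~\ref{thm:cover}. The original radius \eqref{eq:beta1} meets this condition
because $\N_{1/T}\ge1$. It also satisfies
$1\le b_T=\Ord\big(\sqrt{T\log(T\N_{1/T}/\delta)}\big)$, so \eqref{eq:main}
gives \eqref{eq:target}. \qed

\section{Proof of Cor.~\ref{cor:report}}

By the Schur complement formula,
\[
\|z_t\|^2=\frac{\det(I+\lambda^{-1}K_t)}{\det(I+\lambda^{-1}K_{t-1})}
=1+\frac{s_t^2}{\lambda}.
\]
So \eqref{eq:height} reads $r_t\le\sqrt{\rho_t/\lambda}\,s_t=\Ord(c_ts_t)$. Since
$s_t^2\le2$, we also have $s_t^2\le(\lambda+2)\log\|z_t\|^2$, and
\eqref{eq:volume} gives $\min_ts_t^2\le2(\lambda+2)\gam/T$. The claim follows
from $c_{t^\star}s_{t^\star}\le(\max_tc_t)(\min_ts_t)$. \qed

\section{Proof of Thm.~\ref{thm:radii}}

\begin{enumerate}
\item Work on the event of Thm.~\ref{thm:cover}. The first bound is
\eqref{eq:main} with $b_T=\alpha_T$. For the limit, we split off a
finite-dimensional part as in \citet{vakili2021}, and let $\lambda$ grow with $T$
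as in \citet{whitehouse2023}.

Fix $\eta>0$. The features $(k(x,\cdot),k(x',\cdot))$ form a compact subset of
$\Hil\oplus\Hil$, so they all lie within $\eta$ of a subspace of some finite
dimension $m$. Projecting onto this subspace and its complement writes any $K_T$
as a sum of two positive semidefinite matrices, one of rank at most $m$ and one
of trace at most $\eta^2T$. By Weyl's inequalities, the eigenvalues of $K_T$
after the $m$ largest sum to at most $\eta^2T$. Every eigenvalue is at most
$\operatorname{tr}K_T\le2T$. Therefore
\[
2\gam(\lambda)\le m\log(1+2T/\lambda)+\eta^2T/\lambda .
\]
Take $\lambda=\alpha_T$ in \eqref{eq:main} and put $q_T=\alpha_T/T$. Once
$\alpha_T\ge1$,
\[
(R_T/T)^2\le8(\kappa+2B^2)\big(m\,q_T\log(1+2/q_T)+\eta^2\big).
\]
Since $q_T\to0$ and $\eta$ is arbitrary, $R_T/T\to0$.

\item We use the standard likelihood ratio argument
\citep[see, e.g.,][]{liu2023omle}. For a fixed $g\in C(\X)$, the process
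$\exp(\ell_t(g)-\ell_t(f))$ is a nonnegative martingale that starts at $1$. So is
its average over the centers of a minimal $1/T$-cover of $\Ball$. By Ville's
inequality, with probability at least $1-\delta$, every center $g$ satisfies
$\ell_t(g)-\ell_t(f)\le\log(\N_{1/T}/\delta)$ for all $t$. Each $L_\tau$ in
\eqref{eq:ll} is $1$-Lipschitz, so replacing a member of $\Ball$ by its nearest
center changes $\ell_t$ by at most $2t/T$. Hence $f\in\Ball^t$ for all
$t\in[T]$, and \eqref{eq:main} applies. \qed
\end{enumerate}

\end{document}
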